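# A Short Proof of the Rank-Sensitive Bound for Rank Profiles of Polynomial Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathbf F\in\mathbb K[x]^{m\times n}$ be a matrix of rank $r\ge1$ over an arbitrary field $\mathbb K$, and let $D$ be the sum of the degrees of its nonzero rows. Labahn, Neiger, Vu, and Zhou (ISSAC 2022) proved that the column rank profile of $\mathbf F$ and a set of $r$ independent rows can be found deterministically in $\tilde O(r^{\omega-2}n(m+D))$ operations in $\mathbb K$, for any feasible matrix multiplication exponent $\omega$. We give a short proof that assumes only fast multiplication of polynomial matrices and fast Gaussian elimination over $\mathbb K$. It uses no normal forms or minimal bases of $\mathbb K[x]$-modules. The rows it selects form the row rank profile.

## 1 Introduction

This paper concerns the problem of locating a largest nonsingular submatrix of a polynomial matrix $\mathbf F\in\mathbb K[x]^{m\times n}$, at a cost that decreases with the rank $r$. For $\mathbf F$ of degree $d\ge1$, Mulders and Storjohann [8] obtain the rank profile in $O(rmnd^2)$ field operations. Storjohann and Villard [13] obtain the rank and a nullspace basis in $\tilde O(r^{\omega-2}mnd)$ operations by a Las Vegas algorithm. Zhou, Labahn, and Storjohann [15] gave a fast deterministic algorithm for minimal kernel bases, which is not rank-sensitive. Zhou [14, Sec. 11] extended it to the rank profile and sketched a rank-sensitive version based on row basis computations.

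Labahn, Neiger, Vu, and Zhou [7, Thm. 5.1 and Cor. 5.2] proved that, for nonzero $\mathbf F$, the column rank profile $J$ and a set $I$ with $\mathbf F_{I,J}$ nonsingular can be computed deterministically in
$$\tilde O\big(r^{\omega-2}n(m+D)\big)$$
operations, where $D$ is the sum of the degrees of the nonzero rows. They read independent rows from the pivots of a shifted weak Popov kernel basis. Their analysis uses the predictable degree and pivot properties, a determinantal bound for relation modules [11], a relation basis algorithm [9], and the unbalanced multiplication of [15]. Rank sensitivity comes from a sweep through the rows sorted by degree, analyzed by a doubling argument.

Our contribution is a shorter, self-contained proof of this theorem, for all fields, dimensions and degrees (Theorem 5.1). It rests on three changes.

1. *Degree inequalities replace normal forms.* Rank profiles are defined over $\mathbb K(x)$, so we never need a matrix to generate a module or to be reduced. We carry upper bounds on row degrees, and one count inside the recursion shows that their sum does not grow.
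2. *Duality replaces pivots.* The column rank profile of a nullspace basis, read from right to left, lists the dependent rows of the input. So a second call to the same subroutine finds the independent rows.
3. *Halving replaces the sweep.* We select rows in each half of the matrix, and then select among the at most $2r$ survivors. Each row is charged once per level.

The set $I$ we obtain is the row rank profile, which the algorithm of [7] does not guarantee. By transposition, the cost can then be stated in terms of the smaller of the average row and column degrees (Corollary 5.2), as asked in [7, Sec. 6]. We neither use nor reprove the auxiliary result of [7] on computing weak Popov kernel bases.

Several ingredients are adapted from earlier work, although we prove them in full. Algorithm 1 is a pared-down form of the recursion of [15], with the rank profile tracked as in [14, 7]. Lemma 3.2 and the bounds (1) and (2) are counterparts of Theorems 3.7, 3.6 and 3.4 of [15], and the idea of counting with the degree sum of an approximant basis comes from there. The construction in Lemma 3.3 is that of [1, 3]. Settling for a small $\mathbb K(x)$-basis of the nullspace follows [13]. Lemma 3.1(ii) is the classical duality between a linear matroid and its orthogonal, and a related passage through a kernel basis appears in [10, Sec. 4.1]. Selection along a binary tree is known in numerical linear algebra as tournament pivoting [4].

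*Outline.* Section 2 fixes notation and states the two results we assume. Section 3 proves three elementary lemmas. Section 4 computes a nullspace basis together with the column rank profile, and Section 5 deduces the main theorem. Section 6 mentions two remaining questions.

## 2 Preliminaries

### 2.1 Notation

We write $\mathbf F_{I,J}$ for the submatrix with rows in $I$ and columns in $J$, with $*$ standing for all indices. The matrix $\mathbf F^{\rm rev}$ is $\mathbf F$ with its columns in reverse order. A matrix may have no rows, in which case it counts as zero. For a tuple $s$, the sum of its entries is $|s|$, and $s_I$ is the subtuple indexed by $I$. Adding an integer to a tuple or a set means adding it to every element.

### 2.2 Nullspace bases and rank profiles

Rank, span and row space of polynomial matrices are taken over the field $\mathbb K(x)$. A *nullspace basis* of $\mathbf F$ is a polynomial matrix whose rows form a $\mathbb K(x)$-basis of $\{\mathbf v:\mathbf v\mathbf F=\mathbf 0\}$.

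The *column rank profile* $\operatorname{crp}(\mathbf F)$ is the set of indices of the columns that are not in the span of the preceding columns. Equivalently, it is the lexicographically first set of columns that is a basis of the column space. The *row rank profile* is $\operatorname{rrp}(\mathbf F)=\operatorname{crp}(\mathbf F^{\mathsf T})$.

The row space of $\mathbf F$ determines the linear relations among its columns, so it determines $\operatorname{crp}(\mathbf F)$. In particular, if $I=\operatorname{rrp}(\mathbf F)$ and $J=\operatorname{crp}(\mathbf F)$, then $J=\operatorname{crp}(\mathbf F_{I,*})$, and hence $\mathbf F_{I,J}$ is nonsingular.

### 2.3 Shifted degree bounds

A *shift* is a tuple of **positive** integers. With $\deg0=-\infty$, we write, for shifts $s$ and $t$,

- $\operatorname{rdeg}(\mathbf B)<s$ if $\deg b_{ij}<s_i$ for all $i,j$;
- $\operatorname{rdeg}_s(\mathbf A)\le t$ if $\deg a_{ij}+s_j\le t_i$ for all $i,j$.

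If $\operatorname{rdeg}_s(\mathbf A)\le t$, then $\operatorname{rdeg}(\mathbf A)<t$, and
$$\operatorname{rdeg}(\mathbf B)<s\ \Rightarrow\ \operatorname{rdeg}(\mathbf A\mathbf B)<t,\qquad \operatorname{rdeg}_t(\mathbf C)\le u\ \Rightarrow\ \operatorname{rdeg}_s(\mathbf C\mathbf A)\le u.$$
These rules are immediate from the definitions, and we use them without comment.

### 2.4 Cost model

We count arithmetic operations and zero tests in $\mathbb K$. Fix $\omega\in[2,3]$ such that $k\times k$ matrices over $\mathbb K$ can be multiplied in $O(k^\omega)$ operations. The notation $\tilde O$ omits factors polylogarithmic in the dimensions and degree bounds. We assume two standard results, both deterministic and valid over every field.

**(M)** Two matrices in $\mathbb K[x]^{k\times k}$ of degree at most $d$, where $d\ge1$, can be multiplied in $\tilde O(k^\omega d)$ operations [2].

**(E)** The reduced column echelon form of a matrix in $\mathbb K^{m\times n}$ can be computed in $\tilde O(m^{\omega-1}(m+n))$ operations [12, Chap. 2], [6]. It gives the row rank profile, and expresses each other row as a combination of earlier rows of that profile.

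## 3 Rank and degree properties

The first lemma is linear algebra over $\mathbb K(x)$. The other two provide the operations on polynomial matrices that we need.

**Lemma 3.1 (Profiles from a nullspace basis).** *Let $\mathbf K$ be a nullspace basis of $\mathbf F\in\mathbb K[x]^{m\times n}$.*

*(i) Let $\mathbf H$ be a polynomial matrix with $m$ rows, and let $\mathbf K'$ be a nullspace basis of $\mathbf K\mathbf H$. Then $\mathbf K'\mathbf K$ is a nullspace basis of $[\mathbf F\ \ \mathbf H]$, and*
$$\operatorname{crp}([\mathbf F\ \ \mathbf H])=\operatorname{crp}(\mathbf F)\cup\big(n+\operatorname{crp}(\mathbf K\mathbf H)\big).$$

*(ii) For $1\le i\le m$, we have $i\in\operatorname{rrp}(\mathbf F)$ if and only if $m+1-i\notin\operatorname{crp}(\mathbf K^{\rm rev})$.*

*Proof.* (i) The map $\mathbf v\mapsto\mathbf v\mathbf K$ is an isomorphism from the nullspace of $\mathbf K\mathbf H$ onto that of $[\mathbf F\ \ \mathbf H]$. This proves the first claim. Comparing dimensions gives
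$$\operatorname{rank}[\mathbf F\ \ \mathbf H]=\operatorname{rank}\mathbf F+\operatorname{rank}\mathbf K\mathbf H.$$
Applying this identity to the first $j$ columns of $\mathbf H$, for every $j$, proves the second claim.

(ii) Row $i$ of $\mathbf F$ is in the span of the earlier rows exactly when some vector $\mathbf v\mathbf K$ is nonzero at position $i$ and zero at all later positions. Such a $\mathbf v$ exists exactly when column $i$ of $\mathbf K$ is not in the span of the later columns. ∎

**Lemma 3.2 (Products).** *Let $\mathbf A\in\mathbb K[x]^{p\times q}$ and $\mathbf B\in\mathbb K[x]^{q\times n}$. Given shifts $s,t$ with $\operatorname{rdeg}(\mathbf B)<s$, $\operatorname{rdeg}_s(\mathbf A)\le t$ and $|s|,|t|\le W$, one can compute $\mathbf A\mathbf B$ in $\tilde O(q^{\omega-2}(q+n)W)$ operations.*

*Proof.* The product is the sum of the matrices $\mathbf A_{*,S}\mathbf B_{S,*}$, where $S=\{j:d\le s_j<2d\}$ and $d$ runs over the powers of two up to $W$. It suffices to bound the cost of one term with $k=\#S>0$. Note that $k\le q$ and $k\le W/d$.

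Row $i$ of $\mathbf A_{*,S}$ has degree at most $t_i-d<d\lfloor t_i/d\rfloor$. It can therefore be written as
$$\sum_{0\le\ell<\lfloor t_i/d\rfloor}x^{\ell d}\,\mathbf a_{i\ell},\qquad\deg\mathbf a_{i\ell}<d.$$
Stack all the $\mathbf a_{i\ell}$ into a matrix with at most $W/d$ rows, and multiply it by $\mathbf B_{S,*}$ using $k\times k$ blocks. This takes at most
$$\Big\lceil\frac W{dk}\Big\rceil\Big\lceil\frac nk\Big\rceil\le\frac{2W(k+n)}{dk^2}$$
block products in degree less than $2d$. By (M), they cost $\tilde O(k^{\omega-2}(k+n)W)$ in total. The result has at most $3nW$ coefficients, which we add into their positions in $\mathbf A\mathbf B$. ∎

**Lemma 3.3 (Approximants).** *Let $\mathbf F\in\mathbb K[x]^{m\times n}$ have rank $r$, let $s$ be a shift of length $m$, and let $\tau\ge1$ be an integer. From $s$, $\tau$ and $\mathbf F\bmod x^\tau$ alone, one can compute in $\tilde O(m^{\omega-1}(m+n)\tau)$ operations a shift $t$ and a nonsingular $\mathbf A\in\mathbb K[x]^{m\times m}$ of degree at most $\tau$ such that*
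$$\mathbf A\mathbf F\equiv\mathbf 0\bmod x^\tau,\qquad\operatorname{rdeg}_s(\mathbf A)\le t,\qquad|t|\le|s|+r\tau.$$

*Proof.* Suppose first that $\tau=1$. Renumber the rows so that $s$ is nondecreasing, and apply (E) to $\mathbf F(0)$. Its row rank profile $R$ has $\operatorname{rank}\mathbf F(0)\le r$ elements. Let $\mathbf e_i$ denote the $i$th unit row vector.

- For $i\in R$, set $\mathbf A_{i,*}=x\mathbf e_i$ and $t_i=s_i+1$.
- For $i\notin R$, write $\mathbf F(0)_{i,*}=\sum_{j<i}c_{ij}\mathbf F(0)_{j,*}$ with $c_{ij}\in\mathbb K$. Set $\mathbf A_{i,*}=\mathbf e_i-\sum_{j<i}c_{ij}\mathbf e_j$ and $t_i=s_i$.

Then $\mathbf A$ is triangular with nonzero diagonal entries, $x$ divides $\mathbf A\mathbf F$, and $|t|\le|s|+r$. Also $\operatorname{rdeg}_s(\mathbf A)\le t$, because $s_j\le s_i$ for $j<i$.

For $\tau>1$, put $\tau_1=\lfloor\tau/2\rfloor$ and $\tau_2=\tau-\tau_1$. Recursively compute $(\mathbf A_1,t')$ for $(\mathbf F,s,\tau_1)$. The polynomial matrix $\mathbf F'=x^{-\tau_1}\mathbf A_1\mathbf F$ has rank $r$, and $\mathbf F'\bmod x^{\tau_2}$ can be read from $\mathbf A_1\cdot(\mathbf F\bmod x^\tau)$. Recursively compute $(\mathbf A_2,t)$ for $(\mathbf F',t',\tau_2)$. Then $\mathbf A=\mathbf A_2\mathbf A_1$ and $t$ have the required properties.

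By (M), the two products cost $\tilde O(m^{\omega-1}(m+n)\tau)$. The orders at each of the $O(\log\tau)$ levels of recursion sum to at most $\tau$, which gives the cost bound. ∎

## 4 Computing a nullspace basis and the column rank profile

### 4.1 Algorithm

The algorithm applies Lemma 3.3 once, which leaves fewer than $2n$ nonzero rows. It then treats the two halves of the columns in turn.

---

**Algorithm 1** $\mathsf{Nullspace}(\mathbf F,s)$

**Input:** $\mathbf F\in\mathbb K[x]^{m\times n}$ and a shift $s$ with $\operatorname{rdeg}(\mathbf F)<s$.
**Output:** a triple $(\mathbf K,u,J)$ as in Theorem 4.1.

1. If $\mathbf F=\mathbf 0$, return $(\mathbf I_m,s,\emptyset)$.
2. Set $\tau=\lceil|s|/n\rceil$, and compute $(\mathbf A,t)$ for $(\mathbf F,s,\tau)$ by Lemma 3.3.
3. Compute $\mathbf A\mathbf F$. Let $Z$ index its zero rows and $N$ its nonzero rows. Set $\mathbf G=x^{-\tau}(\mathbf A\mathbf F)_{N,*}$.
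4. If $n=1$, return $(\mathbf A_{Z,*},t_Z,\{1\})$.
5. Write $\mathbf G=[\mathbf G_1\ \ \mathbf G_2]$, where $\mathbf G_1$ has $h=\lfloor n/2\rfloor$ columns.
6. $(\mathbf K_1,u',J_1)\gets\mathsf{Nullspace}(\mathbf G_1,\ t_N-\tau)$.
7. $(\mathbf K_2,u'',J_2)\gets\mathsf{Nullspace}(\mathbf K_1\mathbf G_2,\ u')$.
8. Return $\mathbf K=\begin{bmatrix}\mathbf A_{Z,*}\\ \mathbf K_2\mathbf K_1\mathbf A_{N,*}\end{bmatrix}$, $\ u=(t_Z,\ u''+\tau)$, and $J=J_1\cup(h+J_2)$.

---

**Theorem 4.1.** *Let $\mathbf F\in\mathbb K[x]^{m\times n}$, and let $s$ be a shift with $\operatorname{rdeg}(\mathbf F)<s$. Algorithm 1 returns a nullspace basis $\mathbf K$ of $\mathbf F$, the set $J=\operatorname{crp}(\mathbf F)$, and a shift $u$ such that*
$$\operatorname{rdeg}_s(\mathbf K)\le u\qquad\text{and}\qquad|u|\le|s|.$$
*If $m\le6n$, it uses $\tilde O(m^{\omega-2}n|s|)$ operations.*

### 4.2 Proof of correctness

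We use induction on $n$. The case $\mathbf F=\mathbf 0$ is clear, so let $r=\operatorname{rank}\mathbf F\ge1$ and $g=\#N$.

Since $\mathbf A$ is nonsingular, $\mathbf G$ has the same row space as $\mathbf F$. It therefore has rank $r$ and the same column rank profile. If $\mathbf L$ is a nullspace basis of $\mathbf G$, then the rows of $\mathbf A_{Z,*}$ and $\mathbf L\mathbf A_{N,*}$ form a nullspace basis of $\mathbf F$. Indeed, they are independent, they annihilate $\mathbf F$, and there are $(m-g)+(g-r)=m-r$ of them.

We have $\operatorname{rdeg}(\mathbf A\mathbf F)<t$, and each nonzero row of $\mathbf A\mathbf F$ has degree at least $\tau$. Hence $t_N-\tau$ is a shift, and $\operatorname{rdeg}(\mathbf G)<t_N-\tau$. Moreover $g\tau<|t|\le|s|+r\tau\le2n\tau$, so
$$r\le g<2n.\tag{1}$$

**Case $n=1$.** By (1), $g=r=1$. Thus $\mathbf G$ has trivial nullspace, and $\mathbf A_{Z,*}$ is a nullspace basis of $\mathbf F$. It satisfies $\operatorname{rdeg}_s(\mathbf A_{Z,*})\le t_Z$, with $|t_Z|\le|t|-\tau\le|s|$. The column rank profile is $\{1\}$.

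**Case $n>1$.** The input of Line 6 is valid by the above. By induction $\operatorname{rdeg}_{t_N-\tau}(\mathbf K_1)\le u'$, so $\operatorname{rdeg}(\mathbf K_1\mathbf G_2)<u'$ and the input of Line 7 is valid too. By induction and Lemma 3.1(i), $\mathbf L=\mathbf K_2\mathbf K_1$ is a nullspace basis of $\mathbf G$, and $J=\operatorname{crp}(\mathbf G)$. So $\mathbf K$ and $J$ are correct.

Next, $\operatorname{rdeg}_{t_N-\tau}(\mathbf L)\le u''$, which is the same as $\operatorname{rdeg}_{t_N}(\mathbf L)\le u''+\tau$. Together with $\operatorname{rdeg}_s(\mathbf A)\le t$, this gives $\operatorname{rdeg}_s(\mathbf K)\le u$. Finally, $u''$ has $g-r$ entries and $|u''|\le|u'|\le|t_N|-g\tau$. Therefore
$$|u|\le|t_Z|+\big(|t_N|-g\tau\big)+(g-r)\tau=|t|-r\tau\le|s|.\tag{2}$$

### 4.3 Proof of complexity

Assume $m\le6n$ and put $W=|s|$. Shifts are positive, so $m\le W$ and
$$m\tau\le mW/n+m\le7W.$$
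By Lemma 3.3, Line 2 therefore costs $\tilde O(m^{\omega-2}nW)$, and $|t|\le W+m\tau\le8W$.

Apart from the recursive calls and $O(nW)$ zero tests, the remaining work consists of four products. Lemma 3.2 applies to each, with the following shifts.

| Product | Shifts $(s,t)$ in Lemma 3.2 |
|---|---|
| $\mathbf A\cdot\mathbf F$ | $(s,\ t)$ |
| $\mathbf K_1\cdot\mathbf G_2$ | $(t_N-\tau,\ u')$ |
| $\mathbf K_2\cdot\mathbf K_1$ | $(u',\ u'')$ |
| $(\mathbf K_2\mathbf K_1)\cdot\mathbf A_{N,*}$ | $(t_N,\ u''+\tau)$ |

All these shifts have sum at most $8W$, and the inner dimensions and column counts are at most $6n$, the former being also at most $m$. So each product costs $\tilde O(m^{\omega-2}nW)$.

By (1), each recursive call has at least $h$ columns and at most $g$ rows, where $g\le m$ and $g<2n\le6h$. Its shift has sum at most $|t|-g\tau\le|t|-r\tau\le W$. Thus every call in the recursion, say on $n'$ columns, has at most $\min(m,6n')$ rows and a shift of sum at most $W$. Its own work is then $\tilde O(m^{\omega-2}n'W)$. At each depth the numbers $n'$ sum to at most $n$, and the depth is at most $\lceil\log_2n\rceil$. This proves Theorem 4.1. ∎

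## 5 Finding both rank profiles at rank-sensitive cost

### 5.1 Algorithm

We first find the row rank profiles of the top and bottom halves of $\mathbf F$, which leaves at most $2r$ candidate rows. One call to Algorithm 1 on these rows gives the column rank profile and a nullspace basis. Since $|u|\le|s|$ in Theorem 4.1, we can afford a second call on that basis, and this gives the row rank profile. The rank is not needed in advance.

---

**Algorithm 2** $\mathsf{RankProfiles}(\mathbf F)$

**Input:** $\mathbf F\in\mathbb K[x]^{m\times n}$ with $m,n\ge1$.
**Output:** $(\operatorname{rrp}(\mathbf F),\operatorname{crp}(\mathbf F))$.

1. If $\mathbf F=\mathbf 0$, return $(\emptyset,\emptyset)$.
2. If $m=1$, return $(\{1\},\{j\})$, where $j$ is the position of the first nonzero entry.
3. Set $h=\lfloor m/2\rfloor$. Recursively compute the row rank profiles $I_1$ of the first $h$ rows and $I_2$ of the last $m-h$ rows.
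4. Let $V=\{v_1<\dots<v_k\}=I_1\cup(h+I_2)$, and set $s_i=1+\deg\mathbf F_{v_i,*}$ for $1\le i\le k$.
5. $(\mathbf K,u,J)\gets\mathsf{Nullspace}(\mathbf F_{V,*},\ s)$.
6. $(\cdot,\cdot,P)\gets\mathsf{Nullspace}(\mathbf K^{\rm rev},\ u)$.
7. Return $I=\{v_i:k+1-i\notin P\}$ and $J$.

---

**Theorem 5.1.** *Let $\mathbb K$ be any field, let $\mathbf F\in\mathbb K[x]^{m\times n}$ have rank $r\ge1$, and let $D$ be the sum of the degrees of its nonzero rows. Algorithm 2 is deterministic and returns the row rank profile $I$ and the column rank profile $J$ of $\mathbf F$ in*
$$\tilde O\big(r^{\omega-2}n(m+D)\big)$$
*operations in $\mathbb K$. In particular, $\mathbf F_{I,J}$ is a nonsingular $r\times r$ submatrix.*

The zero matrix is recognized at Line 1 by reading the input. Theorem 5.1 gives the output and cost of [7, Thm. 5.1 and Cor. 5.2]. The first of those statements assumes sorted row degrees and accepts a list of rows already known to be independent; we need neither.

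Transposition exchanges the two profiles. Running Algorithm 2 on whichever of $\mathbf F$ and $\mathbf F^{\mathsf T}$ has the smaller cost bound gives the following.

**Corollary 5.2.** *In the setting of Theorem 5.1, let $D'$ be the sum of the degrees of the nonzero columns of $\mathbf F$. Both rank profiles can be computed deterministically in $\tilde O\big(r^{\omega-2}mn\,(1+\min(D/m,\,D'/n))\big)$ operations in $\mathbb K$.*

**Example 5.3.** For the matrix $\mathbf F$ below, Line 4 gives $V=\{1,2,3\}$ and $s=(3,2,1)$. Algorithm 1 takes $\tau=3$. With ties in Lemma 3.3 broken by row index, it finds $t=(5,3,4)$ and the matrices $\mathbf A$ and $\mathbf G$ shown:
$$\mathbf F=\begin{bmatrix}x&x^2\\1&x\\0&1\end{bmatrix},\qquad\mathbf A=\begin{bmatrix}x^2&0&0\\-1&x&0\\0&0&x^3\end{bmatrix},\qquad\mathbf G=\begin{bmatrix}1&x\\0&1\end{bmatrix}.$$
Here $Z=\{2\}$ and $\mathbf G$ is nonsingular, so $J=\{1,2\}$, $\mathbf K=[-1\ \ x\ \ 0]$ and $u=(3)$. The column rank profile of $\mathbf K^{\rm rev}=[0\ \ x\ \ {-1}]$ is $P=\{2\}$, so $I=\{1,3\}$.

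### 5.2 Proof of correctness

We use induction on $m$. Lines 1 and 2 are clearly correct.

By induction, the rows indexed by $V$ are nonzero, and every other row of $\mathbf F$ is a combination of earlier rows indexed by $V$. Deleting these other rows does not change the span of the rows preceding any $v_i$. Hence
$$\operatorname{rrp}(\mathbf F)=\{v_i:i\in\operatorname{rrp}(\mathbf F_{V,*})\}.$$
It does not change the row space either, so $\operatorname{crp}(\mathbf F)=\operatorname{crp}(\mathbf F_{V,*})$.

By Theorem 4.1, Line 5 returns this column rank profile and a nullspace basis $\mathbf K$ of $\mathbf F_{V,*}$ with $\operatorname{rdeg}(\mathbf K)<u$. So the input of Line 6 is valid, and $P=\operatorname{crp}(\mathbf K^{\rm rev})$. Lemma 3.1(ii) now gives $I=\operatorname{rrp}(\mathbf F)$. The nonsingularity of $\mathbf F_{I,J}$ was shown in Section 2.2.

### 5.3 Proof of complexity

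Let $m$, $r$ and $D$ refer to the original input. Every call works on a block of its rows, so $I_1$ and $I_2$ have at most $r$ elements each, and $k\le2r\le2n$.

The matrix at Line 5 is $k\times n$. The matrix at Line 6 has $k$ columns, at most $k$ rows, and a shift of sum $|u|\le|s|$. By Theorem 4.1, both lines cost $\tilde O(r^{\omega-2}n|s|)$.

The calls at a given depth work on disjoint blocks of rows. Their values of $|s|$ therefore sum to at most $m+D$, and their Lines 1 and 2 use $O(n(m+D))$ zero tests in total. Each depth thus costs $\tilde O(r^{\omega-2}n(m+D))$, and the depth is at most $\lceil\log_2m\rceil$. This proves Theorem 5.1. ∎

## 6 Questions for further research

Two questions from [7, Sec. 6] about rank profiles remain untreated here. Corollary 5.2 gives no saving when a single row and a single column of high degree make both averages large. That case calls for a rectangular analogue of the generic determinant bound of [5]. We have also made no attempt to count or minimize the logarithmic factors.
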